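# FEW-SPIKES NEURONS IN PARALLEL AND IN SERIES: A DEPTH SEPARATION FOR NONLINEAR ANN-TO-SNN CONVERSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Few-Spikes (FS) neuron reproduces ReLU with error $O(2^{-T})$ in $T$ time steps. Recent work seeks comparable accuracy for GELU, SiLU, sigmoid and tanh by gating FS neurons or running several in parallel. We prove that these designs converge only polynomially, and that serial composition removes the obstruction. For each of the four activations, the best uniform error of one FS neuron has exact order $T^{-2}$. Any $N$ neurons in parallel have error at least $(2NT)^{-CN^3}$, for all $N$, all $T$ and arbitrary real parameters, while convergence of order $N/(4\log_2 2N)$ is attainable. Two neurons in series reach error $2^{-\Omega(T/\log^6T)}$, which is optimal up to the logarithmic factor. Thus $n$ bits of accuracy cost exponential latency with any fixed number of parallel neurons, and nearly linear latency with two serial ones.

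## 1 INTRODUCTION

Spiking Neural Networks (SNNs) communicate through binary events, which makes them attractive for low-power inference. A common way to obtain an accurate SNN is to take a trained Artificial Neural Network (ANN) and substitute a small spiking module for each activation function. The value of such a conversion depends on how fast the error of the module decreases with the number $T$ of time steps.

For ReLU this is settled. The FS neuron of Stöckl & Maass (2021) emits the binary digits of its input and attains error $O(2^{-T})$, the best order that $T$ binary events allow. The smooth activations of current networks have been much harder to fit. Anonymous (2027) argue that the FS error stalls on such targets, and introduce Piecewise Few-Spike (PWFS) neurons with input-dependent parameters and a guarantee of order $T^{-2}$. Wang et al. (2026) instead add up several FS components. This leaves a basic question open: can a bounded number of FS neurons approximate a smooth activation nearly as fast as ReLU, and how must they be connected?

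We show that two neurons suffice when connected in series, and that no bounded number suffices in parallel.

**Contributions.**

- We determine the optimal error of one FS neuron. It is $\Theta(T^{-2})$ for every non-affine $C^2$ target, so the original model already attains the order proved for PWFS.
- We prove our main result, the lower bound $(2NT)^{-CN^3}$ for $N$ parallel neurons and the standard smooth activations. Together with a construction, it shows that the optimal order of convergence grows polynomially in $N$.
- We show that two serial neurons give $n$ bits of accuracy in $O(n\log^6n)$ steps. At any latency polynomial in $n$, a parallel design needs $\Omega((n/\log n)^{1/3})$ neurons.

## 2 RELATED WORKS

**Rate-coding based conversion.** A spike count takes at most $T+1$ values, which limits a rate-coded neuron to error of order $1/T$. Nonlinear activations have been handled by populations (Jiang et al., 2024), by piecewise linear tables (Yuan et al., 2026), or by evaluating the activation inside the module (Liu et al., 2026). Tang (2026) assembles floating-point arithmetic from spiking logic gates. Our serial construction also evaluates a circuit, but a single membrane potential holds all of it.

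**Temporal-coding based conversion.** Wang et al. (2026) give an upper bound for their $N$-component neuron that contains terms of order $1/(NT)$ and $1/T$. Chen et al. (2026) and Anonymous (2027) select FS parameters according to the subinterval containing the input. Our population lower bounds cover all three designs. They do not cover the readout of Guo et al. (2026), which uses products of spikes. The closest lower bound we know is Proposition C.3 of Anonymous (2027). It concerns one neuron and assumes, among other things, that all $2^T$ spike trains occur.

**Borrowed techniques.** Our constructions adapt multipartite tables (de Dinechin & Tisserand, 2005), evaluation and interpolation (Toom, 1963), digit blocks of doubling length (Brent & Zimmermann, 2010), and the storage of a discrete state in base-four digits (Siegelmann & Sontag, 1995). Lemma 3.2 is a continuous analogue of a string attractor (Kempa & Prezza, 2018). The main lower bound uses the critical point method of real algebraic geometry (Basu et al., 2006) and the classical factorization of a differential operator through Wronskians (Pólya, 1922).

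## 3 THEORETICAL ANALYSIS OF EXISTING FRAMEWORKS

Throughout, the target $f$ is defined on a compact interval $J$ of positive length, and errors are measured in the supremum norm on $J$. Constants may depend on $f$ and $J$. The *standard activations* are the sigmoid $\sigma$, tanh, SiLU $x\sigma(x)$ and GELU $x\Phi(x)$.

### 3.1 A single FS neuron

**Definition 3.1 (FS neurons and populations).** *An **FS neuron** with $T$ steps has real parameters $\theta(t),h(t),d(t)$. Starting from $v(1)=x$, it computes*

$$s(t)=\mathbf 1[v(t)\ge\theta(t)],\qquad v(t+1)=v(t)-h(t)s(t),\qquad g(x)=d(0)+\sum_{t=1}^Td(t)s(t).$$

*A **unit** is a function $x\mapsto g(\omega x+\beta)$ with $\omega,\beta\in\mathbb R$, and a **population** is a sum of units. We write $E_{N,T}(f)$ for the infimum of the error over populations of $N$ units with $T$ steps each.*

When $\omega>0$, the affine map can be absorbed into the thresholds and resets. All our lower bounds start from the following observation, proven in Appendix B.

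**Lemma 3.2 (Templates).** *For every unit $g$ with $T$ steps there are step functions $\phi_0,\dots,\phi_T$, bounded by $\sum_{t\ge1}|d(t)|$, with the following property. Every compact interval $W$ admits an index $t$, an anchor $z\in W$ and a constant $c$ such that*

$$g(y)=c+\phi_t(y-z)\qquad\text{for all }y\in W.\tag{1}$$

A unit may take $2^T$ values, but it has only $T+1$ local shapes up to translation. A strictly convex function never repeats a shape.

**Theorem 3.3 (One neuron).** *If $f\in C^2(J)$ is not affine, then $cT^{-2}\le E_{1,T}(f)\le CT^{-2}$ for all $T\ge1$, with constants $c,C>0$.*

The proof is in Appendices A.2 and B.1. In particular, the stalling result of Anonymous (2027) does not extend to unrestricted parameters.

### 3.2 FS neurons in parallel

For a polynomial $q$, let $|q|_1$ and $|q|_2$ denote the $\ell^1$ and $\ell^2$ norms of its coefficients. The next condition says that $f$ stays away from the solutions of linear differential equations with constant coefficients.

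**Definition 3.4.** *A real-analytic $f$ on $J$ is **non-degenerate** if there is a constant $C$ such that*

$$\max_I|q(\partial)f''|\ge\Big(\frac{|I|}{2\nu}\Big)^{C\nu}|q|_1\tag{2}$$

*for all integers $\nu\ge1$, all real polynomials $q$ of degree at most $\nu$, and all compact intervals $I\subset J$ with $|I|\le1$.*

All standard activations are non-degenerate on every $J$ (Appendix C.4).

**Theorem 3.5 (Parallel neurons).** *Let $f$ be non-degenerate. There are constants $C$ and $C_N$ such that, for all $N,T\ge1$,*

$$(2NT)^{-CN^3}\ \le\ E_{N,T}(f)\ \le\ C_N\,T^{-N/(4\log_22N)}.$$

The upper bound is proven in Appendix A.3 and the lower bound in Appendix C.

Counting templates does not give the lower bound. The $N$ anchors move independently, so a fixed list of templates generates a continuum of shapes. The units may also be very large and cancel each other. We therefore smooth the templates into polynomials, and replace the irregularly moving anchors by a polynomial curve. A differential operator of order at most $N(N+1)/2$ then annihilates all the templates along that curve. This forces $f$ to nearly satisfy a differential equation, contrary to (2).

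Polynomials and the exponential function are degenerate. A different argument covers them, with a larger exponent (Appendix B.2).

**Proposition 3.6 (All non-affine targets).** *For each $N$ there is $b_N<\infty$ such that every non-affine $f\in C^2(J)$ satisfies $E_{N,T}(f)\ge c\,(T+16)^{-b_N}$ with $c=c(f,J)>0$.*

Gating does not avoid these bounds. A neuron that selects one of $m$ parameter sets by input subinterval equals an FS neuron with $m(T+2)$ steps (Appendix A.4). Hence fixed populations of PWFS neurons, or of gated neurons with polynomially many branches, also converge only polynomially.

## 4 THE SERIAL FEW-SPIKES MODEL

We now feed the output of one FS neuron into another. The first neuron discards the low digits of the input, which frees the low digits of the second potential for use as memory. Rescale so that $J\subset[0,1)$.

**Offline preparation.** Choose a Boolean circuit that approximates $f(x)$ from the first $n$ binary digits $z=(z_1,\dots,z_n)$ of $x$. Let it have AND gates $y_1,\dots,y_S$ in topological order. Each gate reads two literals, that is, input bits or earlier gates, possibly negated. Write the numerical output as $\lambda_0+\sum_i\lambda_iy_i$. Any circuit of fan-in two with a binary number as output takes this form at a constant factor in size.

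Let $c_i(z,y)\in\{0,1,2\}$ be the sum of the two literals of gate $i$, and define the affine functions

$$R_i(z,y)=\sum_{j=i}^S4^{-j}c_j(z,y),\qquad R_{S+1}=0.$$

Let $\gamma_i$ be the coefficient of $y_i$ in $R_{i+1}$.

**Inference Phase 1: Loading ($n$ time steps).** The first neuron uses $\theta(t)=h(t)=2^{-t}$, so its spikes are the digits $z_t$. Its weights are chosen to output $R_1(z,0)$.

**Inference Phase 2: Evaluation ($2S$ time steps).** The second neuron has bias $\lambda_0$. For $i=1,\dots,S$ it performs two steps, with parameters $(\theta,h,d)$ equal to

$$(2\cdot4^{-i},\ 2\cdot4^{-i}-\gamma_i,\ \lambda_i)\qquad\text{and then}\qquad(4^{-i},\ 4^{-i},\ 0).\tag{3}$$

**Definition 4.1 (Serial pair).** *A **serial pair** is a composition $g_2\circ g_1$ of two FS neurons. We write $E^{\rm ser}_T(f)$ for the infimum of the error over pairs with at most $T$ steps in total.*

**Theorem 4.2 (Serial approximation guarantee).** *For every standard activation there are $c,C>0$ such that, for all $T\ge2$,*

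$$c\,2^{-T}\ \le\ E^{\rm ser}_T(f)\ \le\ C\,2^{-cT/\log^6T}.$$

*For every real-analytic $f$ on $J$, we have $E_T^{\rm ser}(f)\le C2^{-cT^{1/3}}$.*

The proof is in Appendix D. Both neurons follow Definition 3.1 without modification. Their potentials stay in $[0,1)$ and their parameters have $O(T)$ bits, as in the binary FS neuron for ReLU.

## 5 COMPARISON

Table 1 restates the theorems as bounds on latency.

| Architecture | Steps necessary | Steps sufficient |
|---|---|---|
| One FS neuron | $\Omega(2^{n/2})$ | $O(2^{n/2})$ |
| $N$ neurons in parallel | $2^{n/(CN^3)}/(2N)$ | $O_N(2^{4n\log_2(2N)/N})$ |
| Two neurons in series | $n-O(1)$ | $O(n\log^6n)$ |

Table 1: Time steps for uniform error $2^{-n}$ on a standard activation.

Since the lower bound in Theorem 3.5 is uniform in $N$ and $T$, it also bounds the width. Error $2^{-n}$ requires $N^3\log_2(2NT)\ge n/C$. For $T=n^{O(1)}$ this gives $N=\Omega((n/\log n)^{1/3})$.

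## 6 CONCLUSION

The slow convergence of FS conversion on smooth activations is a property of single-layer modules. No training method can improve on the order $T^{-2}$ for one neuron, and parallel neurons only raise the polynomial order. A second neuron in series recovers the accuracy available for ReLU, at a polylogarithmic cost in latency.

**Limitations and Future Work.** The exact order for $N$ parallel neurons remains open between $N/\log N$ and $N^3$. We also do not know whether the logarithms in Theorem 4.2 can be removed. Our lower bounds concern uniform error on an interval. The serial construction assumes noise-free arithmetic and has large constants. We ran no experiments and claim no advantage at the latencies now used in practice.

## A CONSTRUCTIONS WITH ONE LAYER

In A.1–A.3 we extend $f$ slightly beyond $J$ and rescale, so that $f$ is defined on $[0,1]$ and inputs lie in $[0,1)$.

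### A.1 Simulating an automaton

Fix integer bases $B_1,\dots,B_k\ge1$, and put $\ell_0=1$ and $\ell_i=\ell_{i-1}/B_i$. Write $x=\sum_{j\le i}e_j\ell_j+u_i$ with digits $0\le e_j<B_j$ and remainder $0\le u_i<\ell_i$.

**Lemma A.1.** *Consider an automaton with states $q_i\in\{0,\dots,n_i-1\}$, where $n_0=1$, transitions $q_i=\delta_i(q_{i-1},e_i)$ and real outputs $o_i(q_{i-1},e_i)$. An FS neuron with $\sum_in_{i-1}B_i$ steps computes $\sum_io_i(q_{i-1},e_i)$.*

*Proof.* Let $K=\max_in_i$. We maintain $v=-iK+q_i\ell_i+u_i$ after phase $i$, which holds for $i=0$. Phase $i$ has one step for each pair $(q,e)$, with

$$\theta=-(i-1)K+q\ell_{i-1}+e\ell_i,\qquad h=\theta+iK-\delta_i(q,e)\ell_i,\qquad d=o_i(q,e).$$

Order these steps by decreasing threshold. The first spike occurs at the pair $(q_{i-1},e_i)$ and establishes the invariant. The new potential is below $-(i-1)K$, so no further spike occurs in this phase. □

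### A.2 Upper bound in Theorem 3.3

Let $x_i$ be $x$ rounded down to a multiple of $2^{-i}$. The automaton reads the first $p$ bits as one digit and outputs $f(x_p)$. For $j=1,\dots,p$, it retains only $x_{m_j}$, where $m_j=p-\lfloor j/2\rfloor$. It then reads bit $p+j$ and outputs $f'(x_{m_j})(x_{p+j}-x_{p+j-1})$.

By the mean value theorem, this output differs from $f(x_{p+j})-f(x_{p+j-1})$ by at most $\|f''\|_\infty2^{-m_j-p-j}$. Summing over $j$ and adding $|f(x)-f(x_{2p})|$ gives error at most $(2\|f''\|_\infty+\|f'\|_\infty)4^{-p}$. Lemma A.1 uses $2^p+2\sum_j2^{m_j}\le7\cdot2^p$ steps. Take the largest $p$ with $7\cdot2^p\le T$. The cases $T<7$ are absorbed in the constant. □

### A.3 Upper bound in Theorem 3.5

By Theorem 3.3 we may assume $N\ge4$. Let $m=2^r$ be the largest power of two with $2m\le N$, and let $e_1,\dots,e_m$ be the first digits of $x$ in a base $B\ge2$. For $1\le k\le r$ put

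$$p_k(z)=\sum_{2^{k-1}<i\le2^k}e_iz^i,\qquad\text{so that}\quad0\le p_k(1/B)\le B^{-2^{k-1}}.$$

Expand $f$ at $e_1/B$ to order $m-1$, with increment $\sum_kp_k(1/B)$, and discard the monomials that these bounds show to be $O_N(B^{-m})$. This gives $f(x)=Q(1/B)+O_N(B^{-m})$, where

$$Q(z)=\sum_{\mu:\ \sum_k\mu_k2^{k-1}<m}f^{(\mu_1+\dots+\mu_r)}(e_1/B)\prod_{k=1}^r\frac{p_k(z)^{\mu_k}}{\mu_k!}.$$

Since $\deg Q<2m$, Lagrange interpolation gives $Q(1/B)=\sum_{z=1}^{2m}\lambda_zQ(z)$ with coefficients independent of $x$.

Assign one neuron to each $z$. Its automaton stores $e_1$ and the partial sums of the $r$ integers $p_k(z)$, each of size $O_N(B)$. At the last digit it outputs $\lambda_zQ(z)$. There are $O_N(B^{r+1})$ states, so Lemma A.1 uses $O_N(B^{r+2})$ steps. The error is therefore $O_N(T^{-m/(r+2)})$. Finally, $m>N/4$ and $r+2\le\log_22N$. □

### A.4 Gated neurons

Suppose that each of $m$ consecutive half-open subintervals has its own FS neuron with $T$ steps. Let $K$ exceed the absolute values of all inputs, potentials and thresholds that occur.

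The first $m$ steps test the left endpoints in decreasing order. They lower an input from the $i$th subinterval by $2iK$ and emit the bias of branch $i$. Then, for $i=1,\dots,m$, run branch $i$ with its thresholds lowered by $2iK$, and append the step $(\theta,h,d)=(-(2i+1)K,\,2mK,\,0)$. Inputs belonging to other branches, finished or not, are too low to fire during these steps. The total is $m(T+2)$ steps.

## B TEMPLATES AND THEIR FIRST CONSEQUENCES

*Proof of Lemma 3.2.* Let $\phi_0=0$. For $t\ge1$, let $\phi_t(u)$ be the output accumulated in steps $t,\dots,T$ when $v(t)=\theta(t)+\omega u$. If all inputs in $W$ have the same spike train, use $\phi_0$. Otherwise let $t$ be the first step at which they disagree. On $W$ the earlier output is constant, and $v(t)$ is affine with slope $\omega$. It equals $\theta(t)$ at some $z\in W$, which gives (1). □

### B.1 Lower bound in Theorem 3.3

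Choose an interval on which $|f''|\ge\kappa>0$, and cut it into $2T+3$ windows of equal length $\lambda$. Two windows have the same template and have their anchors in the same half. By (1), there are $y$ and $H\ge\lambda/2$ such that

$$g(y+H+\lambda/2)-g(y+H)-g(y+\lambda/2)+g(y)=0,$$

with all four points in these windows. The same expression for $f$ has absolute value at least $\kappa\lambda^2/4$. Hence the error is at least $\kappa\lambda^2/16$. □

### B.2 Proof of Proposition 3.6

Call a locally bounded measurable function on $\mathbb R$ *$(L,\eta)$-repetitive* if, for each $\lambda\ge\eta$, some list of $L$ templates gives (1) on all intervals of length $\lambda$. If $g$ is $(L,\eta)$-repetitive and $|\tau|\le\eta$, then $y\mapsto\int_y^{y+\tau}g$ is $(3L,\eta)$-repetitive. To see this, apply (1) on the tripled window and record which third contains the anchor.

We prove the following claim by induction on $N$. There is an integer $b_N$ such that, if $L\ge16$ is an integer, $g_1,\dots,g_N$ are $(L,L^{-b_N})$-repetitive, and $1\le f''\le2$ on $[0,1]$, then $\|f-\sum_jg_j\|_\infty\ge L^{-b_N}$. The proposition follows from Lemma 3.2 after restricting and rescaling $f$.

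For $N=0$, a second difference gives $\|f\|_\infty\ge1/16$, so $b_0=1$ works. For the induction step, put

$$\eta=L^{-2b_{N-1}},\qquad\gamma=\eta/L,\qquad\ell=\gamma(\gamma/L)^N,$$

and define $b_N$ by $L^{-b_N}=\ell^2$. Suppose that the error is below $\ell^2$.

Cut $[0,1]$ into $1/\ell$ windows. Colour each by its $N$ templates and by the relative positions of its anchors, to within $\gamma\ell$. There are at most $(L/\gamma)^N$ colours, so one colour occurs at least $1/\gamma$ times. Let $z_j$ and $z_j'$ be the anchors in the first and last windows of that colour. Put $H=z_N'-z_N$ and $\tau_j=H-(z_j'-z_j)$. Then $H\ge\ell/(2\gamma)$, $|\tau_j|\le2\gamma\ell$ and $\tau_N=0$.

On the middle half $W$ of the first window, each $g_j(y+H)-g_j(y+\tau_j)$ is constant by (1). So, for some $c$,

$$\Big|f(y+H)-f(y)-c-\sum_{j<N}\big(g_j(y+\tau_j)-g_j(y)\big)\Big|\le2\ell^2\qquad(y\in W).$$

Integrating, we find a function $F$ with $H\le F''\le2H$ that is within $\ell^3$ of $\sum_{j<N}\int_y^{y+\tau_j}g_j$ on $W$.

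Rescale $W$ to $[0,1]$ and divide by $H\ell^2/4$. The $N-1$ summands become $(3L,4\gamma)$-repetitive, hence $(L^2,\eta)$-repetitive. The error becomes at most $4\ell/H\le8\gamma<\eta$. This contradicts the claim for $N-1$ and $L^2$. □

## C THE LOWER BOUND FOR PARALLEL NEURONS

We use two classical inequalities for a polynomial $P$ of degree at most $n$ on an interval $I$. Markov's inequality is $\|P'\|_\infty\le2n^2\|P\|_\infty/|I|$. Nikolskii's inequality, for $|I|=1$, is $\|P\|_\infty\le(n+1)\|P\|_{L^2(I)}$.

### C.1 Selecting a polynomial curve

**Lemma C.1.** *Let $D\ge N+3$ be even. Let $R(x,a)\ge0$ be a polynomial on $\mathbb R\times\mathbb R^N$ of total degree less than $D$, with $|R|_1\le e^D$. Let $X\subset[-\frac12,\frac12]$ have outer measure at least $D^{-N}$, and suppose that each $x\in X$ admits $a\in[-1,1]^N$ with $R(x,a)\le1$.*

*Put $\delta=D^{-12N}$. Then there are $x_0\in X$ and real polynomials $a_1(u),\dots,a_N(u)$ of degree at most $D^2$ such that*

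$$|a_j(u)|\le3,\qquad R(x_0+\delta u,a(u))\le N+3\qquad(-1\le u\le1).$$

*Proof.*

**Step 1: Critical points.** Put $U=R+\sum_ja_j^D$. For $x\in X$, the function $U(x,\cdot)$ attains a minimum on $\mathbb R^N$, of value at most $N+1$. A minimizer satisfies

$$Da_j^{D-1}=-\partial_{a_j}R(x,a),\qquad j=1,\dots,N.\tag{4}$$

The right sides have total degree at most $D-2$. Let $\mathbf b$ be the vector of monomials in $a$ with all exponents at most $D-2$. Repeated substitution of (4) rewrites any polynomial as an $\mathbb R[x]$-combination of these monomials, without raising its degree.

Hence, for each $H\in\{a_1,\dots,a_N,U\}$, there is a matrix $A_H(x)$ of size at most $D^N$, with entries of degree at most $D^2$, such that $H\mathbf b=A_H\mathbf b$ at every complex solution of (4). One entry of $\mathbf b$ is $1$. So at these solutions $H$ is a root of

$$\chi_H(x,y)=\det(y\,\mathrm{Id}-A_H(x)).$$

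This polynomial is monic in $y$ and has total degree at most $B=D^{N+2}$.

**Step 2: A disc without branching.** The square-free part of each $\chi_{a_j}$ has a nonzero discriminant with respect to $y$, of degree at most $2B^2$ in $x$. Choose $t\in(N+1,N+2)$ with $\chi_U(\cdot,t)\not\equiv0$. Let $Z\subset\mathbb C$ be the set of zeros of $\chi_U(\cdot,t)$ and of the $N$ discriminants. Then $|Z|\le3NB^2$.

The real points within $4\delta$ of $Z$ have measure at most $24NB^2\delta<D^{-N}/2$. Thus infinitely many points of $X$ are farther away. Choose one of them, $x_0$, that has infinitely many points of $X$ within distance $\delta$.

On the disc $\Delta=\{|x-x_0|<4\delta\}$, the roots of each $\chi_{a_j}$ are given by finitely many holomorphic functions. Some tuple $\alpha=(\alpha_1,\dots,\alpha_N)$ of them is a real minimizer of $U(x,\cdot)$ for infinitely many $x\in X\cap[x_0-\delta,x_0+\delta]$. By the identity theorem, $\alpha$ satisfies (4) throughout $\Delta$ and is real on the real diameter.

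Since $\Delta$ avoids $Z$, the function $U(x,\alpha(x))$ never equals $t$. By continuity it stays below $t$ on the real diameter. There we have $R\le N+2$ and $|\alpha_j|\le(N+2)^{1/D}\le2$.

**Step 3: Truncation.** On $\Delta$ we have $|x|\le1$. If $r=\max_j|\alpha_j(x)|\ge1$, then (4) gives $Dr^{D-1}\le De^Dr^{D-2}$. Thus $|\alpha_j|\le e^D$ on $\Delta$.

Let $a_j(u)$ be the Taylor polynomial of $\alpha_j(x_0+\delta u)$ of degree $D^2$. By Cauchy's estimate, its error on $[-1,1]$ is at most $e^D4^{-D^2}$. On $[-1,1]\times[-3,3]^N$, the polynomial $R$ is Lipschitz in $a$ with constant $De^D3^D$ for the maximum norm. Since $D\ge4$, replacing $\alpha$ by $a$ changes $R$ by at most $1$. □

### C.2 Eliminating the templates

**Lemma C.2.** *Let $L\ge\max(N,4)$, $\Lambda=9L^{12}$ and $\nu=N(N+1)/2$. Let $a_1,\dots,a_N$ be real polynomials of degree at most $L$, bounded by $3$ on $[-1,1]$. Then there are $u_0\in[-1,1]$ and an operator $\mathcal L=\sum_kP_k(\partial_w)\partial_u^k$, with real constant coefficients and total order at most $\nu$, such that:*

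1. *$\mathcal L[\Psi(w+a_j(u))]=0$ at $u=u_0$, for every $j$, every $w$ and every polynomial $\Psi$;*
2. *the polynomial $p(\xi)=\sum_kP_k(\xi)(\Lambda\xi)^k$ satisfies $|p|_2=1$, and $|P_k|_2\le1$ for all $k$.*

*Proof.*

**Step 1: The operator.** If two of the $a_j$ differ by a constant, property 1 for one implies it for the other. So we keep $n\le N$ of them whose derivatives are pairwise distinct polynomials.

Put $y_j=e^{\xi a_j(u)}$ and $B_{kj}(u,\xi)=y_j^{-1}\partial_u^ky_j$. This is a polynomial of degree at most $kL$ in $u$ and at most $k$ in $\xi$. Its coefficient of $\xi^k$ is $(a_j')^k$. The chain rule gives

$$\partial_u^k\Psi(w+a_j(u))=B_{kj}(u,\partial_w)\Psi(w+a_j(u)).\tag{5}$$

With Wronskians taken in $u$, define polynomials $V_r(u,\xi)$ and $P_k(u,\xi)$ by $V_0=1$ and

$$V_r=\frac{\mathrm{Wr}(y_1,\dots,y_r)}{y_1\cdots y_r},\qquad\sum_{k=0}^nP_k\,y^{(k)}=\frac{\mathrm{Wr}(y_1,\dots,y_n,y)}{y_1\cdots y_n}.$$

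Then $P_n=V_n$, $\deg_\xi P_k\le\nu-k$ and $\sum_kP_kB_{kj}=0$. By (5), freezing the coefficients at any $u_0$ gives property 1.

**Step 2: The point $u_0$.** The leading coefficient of $V_r$ in $\xi$ is the Vandermonde determinant of $a_1',\dots,a_r'$, a nonzero polynomial in $u$. We can therefore choose a set $\Xi$ of $\nu+1$ equally spaced points on the unit circle such that no $V_r(\cdot,\xi)$ with $\xi\in\Xi$ vanishes identically.

These polynomials have degree at most $L^3$, and together they have at most $L^6$ complex zeros. Put $\rho=L^{-7}$, and choose $u_0\in[-1,1]$ at distance at least $2\rho$ from all the zeros.

**Step 3: No cancellation.** Fix $\xi\in\Xi$. Near $u_0$ we have

$$\sum_k\frac{P_k}{P_n}\partial_u^k=(\partial_u-b_n)\cdots(\partial_u-b_1),\qquad b_r=\xi a_r'+\frac{V_r'}{V_r}-\frac{V_{r-1}'}{V_{r-1}}.\tag{6}$$

This follows by induction. The monic operator of order $r-1$ that annihilates $y_1,\dots,y_{r-1}$ maps $y_r$ to $y_rV_r/V_{r-1}$, whose logarithmic derivative is $b_r$.

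On the disc $|u-u_0|\le\rho$, repeated use of Markov's inequality and Taylor expansion give $|a_r'|\le3L^2e^{L^2\rho}$. There also $|V_r'/V_r|\le L^3/\rho$. Hence $|b_r|\le3L^{10}$ on the disc, and Cauchy's estimate gives $|b_r^{(i)}(u_0)|\le(3L^{10})^{i+1}$ for $i\le n$.

Expand the product in (6). Each factor either passes a derivative to the right, supplies $-b_r$, or differentiates one of at most $n-1$ coefficients to its right. So the coefficient of $\partial_u^k$ is a signed sum of at most $\binom nkn^{n-k}\le L^{2(n-k)}$ products $\prod b_r^{(i_r)}$, each with $\sum(i_r+1)=n-k$. Therefore, at $(u_0,\xi)$,

$$|P_k|\le(\Lambda/3)^{n-k}|P_n|.$$

Summing a geometric series gives $|p(\xi)|\ge\frac12\Lambda^n|P_n|>0$, and hence $|p(\xi)|\ge|P_k(u_0,\xi)|$ for every $k$. This holds for all $\xi\in\Xi$. The discrete Parseval identity now gives $|P_k(u_0,\cdot)|_2\le|p|_2$. Divide the operator by $|p|_2$. □

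### C.3 Proof of the lower bound in Theorem 3.5

Condition (2) is preserved, with a different constant, by restriction to a subinterval and by invertible affine changes of argument and value. We may thus assume that $J=[-1,1]$ and $f(x)=\sum_kc_kx^k$ with $|c_k|\le2^{-k}$.

Let $g$ be a population. Put $M=M_0N(T+1)$, where the integer $M_0$ is large and depends only on $f$. The constants in $O(\cdot)$ below do not depend on $M_0$. Define

$$\varepsilon=\max\{\|f-g\|_\infty,\ e^{-M^4}\}.$$

We prove $\varepsilon\ge M^{-O(N^3)}$. For large $M_0$ this exceeds $e^{-M^4}$, so it bounds the error itself and proves the theorem. We may assume $\varepsilon<1$. Fix

$$D=4M^{10},\qquad\delta=D^{-12N},\qquad L=D^2,\qquad\Lambda=9L^{12},\qquad\ell=\delta/\Lambda.$$

**Step 1: Bounding the weights.** On $J$, the function $g$ is a linear combination of at most $M$ functions with values in $\{0,1\}$, namely the constant $1$ and the spikes. Rewrite it using a basis chosen among them. This changes only output weights, so it changes no spike.

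Evaluating the basis at suitable points gives an invertible $0$–$1$ matrix, whose determinant has absolute value at least $1$. Since $\|g\|_\infty\le3$, Cramer's rule bounds every weight by $3M!$. All templates are now bounded by $e^{M^2}$.

**Step 2: Fixing the templates.** Apply Lemma 3.2 to each unit on $[x-\ell,x+\ell]$, for $|x|\le\frac12$. One list of templates occurs for all $x$ in a set $X$ of outer measure at least $(T+1)^{-N}\ge D^{-N}$.

Let $m=\lceil\frac12\log_2(1/\varepsilon)\rceil\le M^4$, and let $f_0$ be the Taylor polynomial of $f$ of degree $2m-1$. Then $|f-f_0|\le2\varepsilon$ on the complex unit disc. Let $\psi_1,\dots,\psi_N$ be the chosen templates with their arguments multiplied by $\ell$. Each $x\in X$ admits $a\in[-1,1]^N$ and $c\in\mathbb R$ such that

$$r(w)=f_0(x+\ell w)-c-\sum_j\psi_j(w+a_j)$$

satisfies $|r|\le3\varepsilon$ on $[-1,1]$. By Step 1, it also satisfies $|r(w)|\le e^{2M^2}(1+|w|)^{2m}$ on $\mathbb R$.

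**Step 3: Polynomial templates.** Let $G_v$ be the centred Gaussian density of variance $v$. Take $v=M^{-9}$ and

$$K=\sum_{i=1}^m(-1)^{i-1}\binom miG_{iv}.$$

The map $P\mapsto P-G_v*P$ lowers degrees by two, and its $m$th power is $P\mapsto P-K*P$. Hence convolution with $K$ fixes polynomials of degree less than $2m$. Also $\|K\|_{L^1}\le2^m\le2/\sqrt\varepsilon$.

Each Gaussian in $K$ has variance at most $M^{-5}$. For $|w|\le\frac12$, its tail beyond distance $\frac12$ therefore contributes at most $e^{O(M^4)-M^5/16}\le\varepsilon$ to its convolution with $r$. It follows that $|K*r|\le2^m\cdot4\varepsilon\le8\sqrt\varepsilon$ on $[-\frac12,\frac12]$.

Each $K*\psi_j$ is entire. On the complex disc of radius $4$ it is bounded by $2^me^{M^2+8M^9}\le e^{9M^9}$. Its Taylor polynomial $\Psi_j$ of degree $M^{10}$ thus approximates it within $\varepsilon/N$ on $[-2,2]$. Define

$$R(x,a)=\frac1{81\varepsilon}\min_{c\in\mathbb R}\int_{-1/2}^{1/2}\Big(f_0(x+\ell w)-c-\sum_j\Psi_j(w+a_j)\Big)^2dw.$$

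The minimum is a variance, so $R$ is a nonnegative polynomial of degree at most $2M^{10}<D$. Cauchy's estimates for the $\Psi_j$ give $|R|_1\le e^{O(M^9)}\le e^D$. Each $x\in X$ admits $a\in[-1,1]^N$ with $R(x,a)\le1$.

**Step 4: A differential inequality.** Take $x_0$ and $a_j(u)$ from Lemma C.1, and set

$$F(u,w)=f_0(x_0+\delta u+\ell w)-\sum_j\Psi_j(w+a_j(u)).$$

This polynomial has degree at most $D^3$ in each variable. For every $|u|\le1$, it is within $9\sqrt{(N+3)\varepsilon}$ of a constant in $L^2[-\frac12,\frac12]$. By Nikolskii's and Markov's inequalities, $|\partial_w^2F|\le M^{O(1)}\sqrt\varepsilon$ on $[-1,1]\times[-\frac12,\frac12]$. Each further derivative costs a factor $M^{O(1)}$.

Take $u_0$, $\mathcal L$ and $p$ from Lemma C.2. The operator has order at most $\nu\le N^2$ and coefficients bounded by $1$, so

$$|\mathcal L\,\partial_w^2F(u_0,w)|\le M^{O(N^2)}\sqrt\varepsilon\qquad(|w|\le\tfrac12).$$

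It annihilates all the template terms. On the remaining term, $\partial_u$ acts as $\Lambda\partial_w$. Hence the left side equals $\ell^2|q(\partial)f_0''|$ evaluated at $x_0+\delta u_0+\ell w$, where $q(\xi)=p(\ell\xi)$.

These points fill an interval $I\subset[-\frac34,\frac34]$ of length $\ell$. By Cauchy's estimate, replacing $f_0$ by $f$ there costs at most $M^{O(N^2)}\varepsilon$. Since $|q|_1\ge\ell^\nu$, condition (2) yields

$$\Big(\frac{\ell}{2\nu}\Big)^{C\nu}\ell^{\nu}\le\max_I|q(\partial)f''|\le\ell^{-2}M^{O(N^2)}\sqrt\varepsilon.$$

As $\ell=M^{-O(N)}$ and $\nu\le N^2$, we conclude that $\varepsilon\ge M^{-O(N^3)}$. □

### C.4 The standard activations are non-degenerate

Put $\mu=\max_I|q(\partial)f''|$, and let $\Gamma$ stand for any factor $(2\nu/|I|)^{O(\nu)}$. We must show $|q|_1\le\Gamma\mu$. Lagrange interpolation at equally spaced points gives $|r|_1\le\Gamma\max_{I'}|r|$ whenever $\deg r=O(\nu)$ and $I'$ is an interval of length $\Omega(|I|)$ in a fixed bounded set.

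**GELU.** With $\varphi$ the standard Gaussian density, $f''=\varphi-\varphi''$. Thus $q(\partial)f''=r\varphi$ with $\deg r\le\nu+2$, and $|r|_1\le\Gamma\mu$. Taking Fourier transforms gives

$$|q(i\omega)|(1+\omega^2)e^{-\omega^2/2}\le\int|r|\varphi\le\Gamma\mu.$$

Interpolation on $0\le\omega\le1$ bounds $|q|_1$.

**Sigmoid and tanh.** Put $n=\nu+3$ and $\tilde q(\xi)=\xi^2q(\xi)$, and expand

$$\tilde q(\xi)=\sum_{k=1}^nr_k\prod_{i=1}^{k-1}(1-\xi/i).$$

Let $r(y)=\sum_kr_ky^k$, so that $|q|_1\le n|r|_1$. Since $(1-\partial/k)\sigma^k=\sigma^{k+1}$, we have $\tilde q(\partial)\sigma=r(\sigma)$. Interpolation on $\sigma(I)$ gives $|r|_1\le\Gamma\mu$. The case of tanh follows by an affine change.

**SiLU.** With the same $r$, we have $\tilde q(\partial)(x\sigma)=x\,r(\sigma)+\tilde q'(\partial)\sigma$. Multiplication by $(1+e^x)^n$ gives

$$H(x)=\sum_{k=0}^n(u_kx+v_k)e^{kx},\qquad\text{where}\quad r(y)=\sum_{k=0}^nu_ky^k(1-y)^{n-k}.$$

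On $I$ we have $|H|\le\Gamma\mu$. Let $\tau$ denote translation by $\eta=|I|/(2n+1)$. Applying $(\tau-e^{k\eta})\prod_{i\ne k}(\tau-e^{i\eta})^2$ to $H$ at the left endpoint $x$ of $I$ gives

$$u_k\,\eta\,e^{k(x+\eta)}\prod_{i\ne k}(e^{k\eta}-e^{i\eta})^2.$$

This is at most $3^{2n+1}\max_I|H|$ in absolute value, and each difference in the product has absolute value at least $\eta$. Hence $|u_k|\le\Gamma\mu$ for all $k$, which bounds $|r|_1$ and then $|q|_1$. □

## D THEORETICAL GUARANTEE FOR THE SERIAL PAIR

*Proof of Theorem 4.2.*

**Step 1: Simulation.** Let $y^{<i}$ be the vector of true gate values with entries $i,\dots,S$ replaced by zero. We claim that, before gate $i$ is processed, the second neuron has potential

$$R_i(z,y^{<i})=4^{-i}c_i+R_{i+1}(z,y^{<i}).$$

Phase 1 establishes this for $i=1$. Here $c_i$ has its true value, because it involves only inputs and earlier gates. Moreover, $0\le R_{i+1}<4^{-i}$ on all Boolean arguments.

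If $c_i=2$, the first step in (3) fires, outputs $\lambda_i$ and leaves the potential $R_{i+1}(z,y^{<i+1})$. The second step is then silent. If $c_i=1$, only the second step fires, and it removes $4^{-i}$. If $c_i=0$, neither fires. In the last two cases $y_i=0$, so the claim is again preserved. The pair therefore outputs $\lambda_0+\sum_i\lambda_iy_i$ in $n+2S$ steps.

**Step 2: Circuit size.** We use the following published results. Integers of $n$ bits can be multiplied on a multitape Turing machine in time $\mathsf M(n)=O(n\log n\log\log n)$, and divided in time $O(\mathsf M(n))$. On a fixed compact interval, the holonomic functions $e^x-1$ and $\int_0^xe^{-y^2/2}dy$ can be evaluated to $n$ bits, at any $n$-bit argument, in time $O(\mathsf M(n)\log^3n)$ (Brent & Zimmermann, 2010, Chapters 1–2 and Section 4.9.2). A computation of time $t$ has Boolean circuits of size $O(t\log t)$ (Pippenger & Fischer, 1979).

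Each standard activation is obtained from these two functions by a fixed number of arithmetic operations, with hard-wired constants and denominators at least $1$. It is also Lipschitz on $J$. So a circuit with $S=O(n\log^6n)$ gates approximates it within $O(2^{-n})$ from $n$ input digits. Step 1 gives the upper bound.

For a general real-analytic $f$, cover $J$ by a fixed number of dyadic intervals on which the Taylor terms decay like $2^{-k}$. Evaluating $O(n)$ terms by Horner's rule, with $O(n)$-bit schoolbook arithmetic, uses $O(n^3)$ gates. This gives the last assertion of the theorem.

**Step 3: Counting.** A serial pair takes at most $2^T$ values. If its error is $\varepsilon$, intervals of length $2\varepsilon$ around these values cover $f(J)$. Hence $\varepsilon\ge2^{-T-1}(\max_Jf-\min_Jf)$. □
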